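\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dall}{\mathsf{D}}
\newcommand{\Dlin}{\mathsf{D}_{\mathrm{lin}}}
\newcommand{\Dsc}{\mathsf{D}_{\mathrm{sc}}}

\begin{document}
\title{The Role of Subpacketization in Private Information Retrieval with Reusable and Single-Use Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies single-server Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI). A user who holds $M_1+M_2$ of $K$ messages retrieves one more, and must hide its identity together with the identities of $M_1$ of the messages held. Let $P=K-M_1-M_2\geq 3$. Heidarzadeh and Sprintson conjectured that the optimal download is $\min\{P,\lceil K/(M_2+1)\rceil\}$ messages.

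In the range $(M_2+P)^{P^2}\leq K\leq \exp(2^{-P^2}M_2)$, we determine how far linear schemes can improve on this value, up to an asymptotic factor of two. The best scalar-linear scheme downloads exactly $P$ messages, as conjectured. The best vector-linear scheme downloads between $(1-o(1))P/\ln P$ and $(2+o(1))P/\ln P$ as $P\to\infty$, and no scheme downloads less than $\sqrt{P}/4$.

We also locate the point at which downloading $P$ messages becomes optimal among all schemes. With $N=\binom{M_2+P-1}{M_2+1}$, it is optimal if $K\geq (M_2+P)2^N$, and it is not optimal if $\ln K\leq N/(100M_2P^2)$. In particular, the known capacity formula for $M_2=1$ does not extend to $M_2=2$.
\end{abstract}

\section{Introduction}
We consider the problem of \emph{Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI)}, posed by Heidarzadeh and Sprintson~\cite{HS}. A server has $K$ messages, and a user who already has $M_1+M_2$ of them wants another. The server must learn nothing about the pair formed by the wanted index and the indices of $M_1$ of the known messages, called the \emph{reusable side information (RSI)}. The other $M_2$ known messages are the \emph{single-use side information (SSI)}, and their indices may leak. We write $P=K-M_1-M_2$ for the number of messages that the user lacks.

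Two schemes are given in~\cite{HS}, both adapted from~\cite{KGHERS}. The MDS Code scheme downloads $P$ messages, and the Partition-and-Code scheme downloads $\lceil K/(M_2+1)\rceil$. The better of the two is shown in~\cite{HS} to be optimal when $M_1=1$ or $M_2=1$, and is conjectured to be optimal always. For general parameters, the lower bound given there is $\lceil (K-M_1)/(M_2+1)\rceil$, which is at most $2$ once $M_2\geq P$. We know of no better published bounds for this problem.

If the SSI must be hidden as well, the optimal download is exactly $P$~\cite{KGHERS}. For $P\leq K/(M_2+1)$, the conjecture therefore says that nothing is gained by exposing the SSI. However, both known schemes are \emph{scalar-linear}: they treat each message as one symbol. \emph{Vector-linear} schemes split messages into subpackets, and can align interference partially. This is known to help in index coding~\cite{MCJ} and in PIR with private coded side information~\cite{LJ}. We ask how much it helps in PIR-RSSI.

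We show that the gain is unbounded. Suppose that $P\geq3$ and
\begin{equation}\label{eq:window}
(M_2+P)^{P^2}\leq K\leq \exp(2^{-P^2}M_2).
\end{equation}
For each $P$, this range is nonempty for all large $M_2$. Within it, the conjecture is exactly right for scalar-linear schemes, while the optimal vector-linear download lies between $(1-o(1))P/\ln P$ and $(2+o(1))P/\ln P$. Nonlinear schemes must still download at least $\sqrt{P}/4$.

We also show that, for fixed $P$ and $M_2$, the MDS Code scheme becomes optimal among all schemes when $K$ is large enough. Our necessary and sufficient conditions on $\log K$ differ by a factor $O(M_2P^2)$. For $M_2=P$, the threshold is doubly exponential in $P$. For $M_2=2$, the conjecture fails whenever $1+1200\ln K\leq P\leq K/3$.

\section{Problem Setup}
We use the model of~\cite{HS}. Bold symbols are random variables, and $[i]=\{1,\dots,i\}$. Fix any finite field $\F_q$. The messages $\mathbf{X}_1,\dots,\mathbf{X}_K$ are independent and uniform on $\F_q^n$, so each has entropy $B=n\log_2q$. For $J\subseteq[K]$, let $X_J=(X_k)_{k\in J}$.

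The demand index $\mathbf{W}$, the RSI index set $\mathbf{R}$ of size $M_1$, and the SSI index set $\mathbf{S}$ of size $M_2$ are disjoint. The triple is uniform subject to this, and is independent of the messages. The user sends a discrete query $\mathbf{Q}$, generated from the triple and private randomness. The server returns $\mathbf{A}=f_{\mathbf{Q}}(\mathbf{X}_{[K]})$, where $f_Q$ is the \emph{answer function} of the query $Q$. A protocol must satisfy two conditions.
\begin{enumerate}
\item \emph{Privacy:} $\mathbf{Q}$ is independent of $(\mathbf{W},\mathbf{R})$.
\item \emph{Recoverability:} $\mathbf{X}_{\mathbf{W}}$ is determined by $\mathbf{A}$, $\mathbf{Q}$, $\mathbf{X}_{\mathbf{R}\cup\mathbf{S}}$, and $(\mathbf{W},\mathbf{R},\mathbf{S})$.
\end{enumerate}

The \emph{download cost} of a protocol is $H(\mathbf{A})/B$. A protocol is \emph{linear} (or vector-linear) if every answer function is $\F_q$-linear. It is \emph{scalar-linear} if every answer function is $\F_{q^n}$-linear, with the messages viewed as elements of $\F_{q^n}$. Let
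\[
\Dall\leq\Dlin\leq\Dsc
\]
be the infima of the download cost over all protocols, linear protocols, and scalar-linear protocols, respectively, where $n$ is arbitrary. The capacity is $1/\Dall$. The MDS Code scheme gives $\Dsc\leq P$.

We assume throughout that $M_1,M_2\geq1$ and $P\geq3$, and we set
\begin{gather*}
t=P-1,\qquad U=K-M_1=M_2+P,\\
\kappa=\frac{\ln K}{\ln U}>1,\qquad N=\binom{U-1}{M_2+1}=\binom{U-1}{t-1}.
\end{gather*}
Thus $t$ is the number of messages that are neither known nor wanted.

\section{Main Results}
Theorem~\ref{thm:conv} collects the lower bounds on the download cost, and Theorem~\ref{thm:ach} the upper bounds. They are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}.

\begin{theorem}\label{thm:conv}
For PIR-RSSI with $P\geq3$, the following hold.
\begin{enumerate}
\item[(a)] For every $0<\epsilon<1$,
\[
\Dlin\geq\min\Big\{(1-\epsilon)^2\,\frac{P-1}{\ln P},\ \frac{\epsilon^2\kappa}{2}\Big\}.
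\]
\item[(b)] If $\kappa\geq\binom{P}{2}$, then $\Dsc=P$.
\item[(c)] $\Dall\geq\min\{\sqrt{P}/4,\ \kappa/8\}$.
\item[(d)] If $K\geq U2^N$, then $\Dall=P$.
\end{enumerate}
\end{theorem}

For part (a), we view each message as a subspace of the answer space. Either $t$ interfering subspaces fill this space about as fast as random coordinate subspaces would, or many messages lie disproportionately in one proper subspace. In the second case we restrict to that subspace and obtain a cheaper solution on fewer messages. This resembles the usual reduction to a semistable configuration of subspaces. Part (d) adapts the Erd\H{o}s--Rado proof of Ramsey's theorem~\cite{ER}.

Let $d(P)$ be the least integer $d\geq2$ such that
\begin{equation}\label{eq:d}
d\,(1-1/d)^{P-1}\geq1.
\end{equation}
The left side increases with $d$, and equals $P^{1-1/c+o(1)}$ when $d\sim cP/\ln P$. Hence $d(P)=(1+o(1))P/\ln P$.

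\begin{theorem}\label{thm:ach}
For PIR-RSSI with $P\geq3$, the following hold.
\begin{enumerate}
\item[(a)] If $\ln K\leq2^{-P^2}M_2$, then $\Dlin\leq2d(P)$.
\item[(b)] If $U\geq(qP)^2$, then $\Dsc\leq4\kappa$.
\item[(c)] If $\ln K\leq N/(100M_2P^2)$, then $\Dlin<P$.
\end{enumerate}
\end{theorem}

In all three schemes, exposing the SSI lets the user choose which $t$ positions of a fixed code interfere with the demand. In the main scheme, part (a), the user chooses subspaces that live on disjoint factors of a tensor product. Such subspaces overlap like independent events, and leave a fraction $(1-1/d)^t$ of the space free.

This use of generic subspaces of a tensor product comes from the quantum Lov\'asz local lemma~\cite{AKS,SMLM}. Condition~\eqref{eq:d} says that the independence polynomial of a star is nonnegative at $-1/d$, which is Shearer's criterion. Generic subspaces are known to attain Shearer's bound~\cite{HLSZ}. We prove directly the finite-field statement that we need.

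\begin{corollary}\label{cor:main}
In the range~\eqref{eq:window}, we have $\Dsc=P$, $\Dall\geq\sqrt{P}/4$, and
\[
(1-o(1))\frac{P}{\ln P}\leq\Dlin\leq(2+o(1))\frac{P}{\ln P},
\]
where the $o(1)$ terms depend only on $P$. If we assume instead that $U\geq(qP)^2$ and $\ln K\leq2^{-P^2}M_2$, then
\[
\Dlin=\Theta\Big(\min\Big\{\frac{\ln K}{\ln(K-M_1)},\ \frac{P}{\ln P}\Big\}\Big),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
In the range~\eqref{eq:window}, $\kappa\geq P^2$. Apply Theorem~\ref{thm:conv}(a)--(c) with $\epsilon=P^{-1/2}$, and Theorem~\ref{thm:ach}(a). For the second statement, apply Theorem~\ref{thm:conv}(a) with $\epsilon=1/2$, and Theorem~\ref{thm:ach}(a),(b).
\end{proof}

\begin{remark}
In the range~\eqref{eq:window}, the bounds of~\cite{HS} are $2\leq\Dall\leq P$, and the conjectured value is $P$. Corollary~\ref{cor:main} shows that linear coding improves on this value by a factor of order $\ln P$, and by no more. None of the improvement is available to scalar-linear schemes. As an example, $d(100)=30$, so a download of $100$ messages drops to $60$.
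\end{remark}

\begin{remark}
Fix $P$ and $M_2$, and let $K$ grow. By Theorems~\ref{thm:conv}(d) and~\ref{thm:ach}(c), the MDS Code scheme becomes optimal when $\ln K$ is between $N/(100M_2P^2)$ and $N\ln2+\ln U$. For $M_2=P$, both ends are $4^{(1+o(1))P}$. Among scalar-linear schemes, it is already optimal when $\ln K\geq P^2\ln(2P)$.

For $M_2=2$, we have $N=(P^3-P)/6$, so Theorem~\ref{thm:ach}(c) applies if $P\geq1+1200\ln K$. When also $P\leq K/3$, the conjectured value is $P$, and the conjecture fails. The hypothesis $M_2=1$ in the converse of~\cite{HS} therefore cannot be relaxed to $M_2\leq2$.
\end{remark}

\begin{remark}
The schemes of Theorem~\ref{thm:ach}(a),(c) need very long messages, and the saving proved in part (c) is a single subpacket. They are statements about capacity and are not meant to be practical. In the range~\eqref{eq:window}, we leave open the constant between $1$ and $2$, and whether nonlinear schemes can achieve $o(P/\ln P)$.
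\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Let $f$ be a function of the $K$ messages. Its \emph{cost} is $H(f(\mathbf{X}_{[K]}))/B$. For $w\notin E$, write $w\perp E$ if $X_w$ is determined by the value of $f$ and the messages outside $E\cup\{w\}$. If $w\perp E$, then $w\perp J$ for all $J\subseteq E$.

We call $f$ \emph{admissible} if, for every $w\in[K]$ and every $(U-1)$-set $T\subseteq[K]\setminus\{w\}$, there is a $t$-set $E\subseteq T$ with $w\perp E$. In particular, $w\perp\emptyset$ for all $w$. The first lemma is Lemma~1 of~\cite{HS} in this notation.

\begin{lemma}\label{lem:nec}
In any protocol, $f_Q$ is admissible for every query $Q$ of positive probability.
\end{lemma}

\begin{proof}
Given $w$ and $T$, let $R=[K]\setminus(T\cup\{w\})$. By privacy, $Q$ has positive probability given $(\mathbf{W},\mathbf{R})=(w,R)$, and hence given $(w,R,S)$ for some $S\subseteq T$. Recoverability gives $w\perp T\setminus S$.
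\end{proof}

Since $H(\mathbf{A})\geq H(\mathbf{A}|\mathbf{Q})$ and $\mathbf{Q}$ is independent of the messages, it suffices to bound the cost $D$ of an arbitrary admissible function $f$. We fix such an $f$ for the rest of this section. The next lemma finds an interfering set that mostly avoids any given family of small sets.

\begin{lemma}\label{lem:sample}
Let $0<\epsilon<1$ and $\eta=U^{-1-1/\epsilon}$. Let $w\in F\subseteq[K]$ with $|F|\geq U$. Suppose that each $J\subseteq F\setminus\{w\}$ with $w\perp J$ is assigned a set $Z_J\subseteq F$ of size at most $\eta|F|$. Then there are distinct $x_1,\dots,x_t\in F\setminus\{w\}$ such that $w\perp\{x_1,\dots,x_t\}$, and $x_i\in Z_{\{x_1,\dots,x_{i-1}\}}$ for fewer than $\epsilon t$ values of $i$.
\end{lemma}

\begin{proof}
Put $Z_J=\emptyset$ for all other $J$, and let $j=\lceil\epsilon t\rceil$. Call $i$ a \emph{hit} of the sequence $(x_1,\dots,x_t)$ if $x_i\in Z_{\{x_1,\dots,x_{i-1}\}}$.

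Draw a uniformly random sequence of $U-1$ distinct elements of $F\setminus\{w\}$. Fix $t$ of its positions, and let $x_1,\dots,x_t$ be the entries there. Given $x_1,\dots,x_{i-1}$, the entry $x_i$ is uniform on $|F|-i\geq|F|/U$ elements. So $i$ is a hit with conditional probability at most $\eta U=U^{-1/\epsilon}$. Any $j$ specified indices are therefore all hits with probability at most $U^{-j/\epsilon}\leq U^{-t}$.

There are $\binom{U-1}{t}\binom{t}{j}<U^t$ ways to choose the positions and the indices. Hence, for some outcome, every subsequence of length $t$ has at most $j-1<\epsilon t$ hits. Apply admissibility to $w$ and the set $T$ of entries of this outcome.
\end{proof}

\subsection{Linear protocols}
\begin{proof}[Proof of part (a)]
Write $f=\sum_kG_kX_k$, and let $V_k^0$ be the column space of $G_k$. By linearity, $w\perp E$ holds if and only if
\begin{equation}\label{eq:lin}
G_w\text{ is injective and }V_w^0\cap\sum_{x\in E}V_x^0=\{0\}.
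\end{equation}
Thus each $V_k^0$ has dimension $n$, and their sum has dimension $Dn$.

A \emph{configuration} consists of a nonempty set $F\subseteq[K]$, a space $\mathcal{V}$ of dimension $m$, and subspaces $V_k\subseteq V_k^0\cap\mathcal{V}$, $k\in F$, all of the same dimension $\ell\geq1$. Its \emph{ratio} is $\rho=m/\ell\geq1$. The original subspaces form a configuration with $F=[K]$ and ratio $D$.

\emph{Claim:} If a configuration has $|F|\geq U$ and $\rho\ln\rho<(1-\epsilon)^2t$, then there is a configuration with more than $\eta|F|$ indices and ratio at most $\rho-\epsilon$.

To see this, fix $w\in F$. For $J\subseteq F\setminus\{w\}$ with $w\perp J$, let $V_J=\sum_{x\in J}V_x$ and $c_J=m-\dim V_J$. By~\eqref{eq:lin}, $V_w\cap V_J=\{0\}$, so $c_J\geq\ell$. Define
\[
Z_J=\Big\{x\in F:\ \ell-\dim(V_x\cap V_J)<\frac{(1-\epsilon)c_J}{\rho}\Big\}.
\]
Suppose that every $Z_J$ has size at most $\eta|F|$, and take $E=\{x_1,\dots,x_t\}$ from Lemma~\ref{lem:sample}. Add the subspaces $V_{x_i}$ one at a time. The codimension of their sum never increases, and each step that is not a hit multiplies it by at most $1-(1-\epsilon)/\rho$. More than $(1-\epsilon)t$ steps are not hits, so
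\[
\ell\leq c_E\leq m\exp\big(-(1-\epsilon)^2t/\rho\big).
\]
This contradicts $\rho\ln\rho<(1-\epsilon)^2t$.

Hence $|Z_J|>\eta|F|$ for some $J$. Put $y=c_J/m\leq1$. Every $x\in Z_J$ satisfies
\[
\dim(V_x\cap V_J)>\ell\,(1-(1-\epsilon)y)>0.
\]
Take $Z_J$ as the new index set and $V_J$ as the new space. As the new subspaces, take the spaces $V_x\cap V_J$, each cut down to the smallest of their dimensions. The new ratio is at most
\[
\rho\,\frac{1-y}{1-(1-\epsilon)y}\leq\rho(1-\epsilon y)=\rho-\frac{\epsilon c_J}{\ell}\leq\rho-\epsilon.
\]
This proves the claim.

If $D\ln D\geq(1-\epsilon)^2t$, then $D\geq(1-\epsilon)^2t/\ln P$. Indeed, either $D\leq P$ and $\ln D\leq\ln P$, or $D>P>t/\ln P$.

Otherwise, apply the claim repeatedly, starting from the original configuration. The ratio decreases, so the hypothesis on $\rho$ continues to hold. Ratios are at least $1$, so the process stops after some number $k\leq(D-1)/\epsilon$ of steps. At that point $U>|F|\geq\eta^kK$. Therefore
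\[
\kappa<1+k\Big(1+\frac1\epsilon\Big)\leq1+\frac{2(D-1)}{\epsilon^2}\leq\frac{2D}{\epsilon^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Here $f=\sum_kv_kX_k$ for nonzero vectors $v_k$ over $\F_{q^n}$, and $D$ is the rank of these vectors. If $w\perp E$, then $v_w$ is not in the span of $\{v_x:x\in E\}$. So there is no set of $U$ indices in which any $t$ of the vectors span the rest.

Let $a_r$ be the largest size of an index set of rank at most $r$. By the observation above, $a_1<U$. Let $F$ have rank $r$, where $2\leq r\leq t$. Extend a basis to a maximal set $I\subseteq F$ in which every $r$ vectors are independent. The same observation gives $|I|<U$. By maximality, each vector indexed by $F$ lies in the span of $r-1$ vectors indexed by $I$. Hence $a_r\leq U^{r-1}a_{r-1}$, and
\[
a_t<U^{1+\binom{t}{2}}\leq U^{\binom{P}{2}}\leq K.
\]
It follows that $D\geq t+1=P$.
\end{proof}

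\subsection{Arbitrary protocols}
For $J\subseteq[K]$, define
\[
g(J)=H\big(f(\mathbf{X}_{[K]})\,\big|\,\mathbf{X}_{[K]\setminus J}\big)/B,
\]
and let $g(x|J)=g(J\cup\{x\})-g(J)$. Then $g(\emptyset)=0$ and $g([K])=D$. For $x\notin J$, independence of the messages gives
\[
g(x|J)=1-H\big(\mathbf{X}_x\,\big|\,f(\mathbf{X}_{[K]}),\mathbf{X}_{[K]\setminus(J\cup\{x\})}\big)/B.
\]
This quantity lies in $[0,1]$, does not increase as $J$ grows, and equals $1$ when $x\perp J$. In particular, $g$ is monotone and submodular.

\begin{proof}[Proof of part (c)]
Let $\delta=2D/t$. Given $w\in F$ with $|F|\geq U$, put
\[
Z_J=\{x\in F\setminus\{w\}:\ g(x|J)\leq\delta\}.
\]
Some $J$ with $w\perp J$ has $|Z_J|>U^{-3}|F|$. Otherwise, Lemma~\ref{lem:sample} with $\epsilon=1/2$ would give a sequence along which $g$ has more than $t/2$ increments larger than $\delta$, and these would sum to more than $D$.

Let $k=\min\{\lfloor\sqrt{P}\rfloor,\lfloor(\kappa+2)/3\rfloor\}$, and start from $F_1=[K]$. For $i=1,\dots,k$, choose $w_i\in F_i$, take the set $J_i$ just described, and let $F_{i+1}=Z_{J_i}$. This is possible because $|F_i|\geq KU^{-3(k-1)}\geq U$.

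Put $Y_i=\{w_{i+1},\dots,w_k\}\subseteq F_{i+1}$. Since $w_i\perp J_i$, and $g(x|J_i)\leq\delta$ for all $x\in Y_i$, we have
\begin{align*}
g(w_i|Y_i)&\geq g(w_i|J_i\cup Y_i)\\
&\geq g(J_i\cup\{w_i\})-g(J_i\cup Y_i)\geq1-(k-i)\delta.
\end{align*}
Summing over $i$ gives $D\geq k-k(k-1)D/t$. As $k(k-1)\leq t$, we obtain $D\geq k/2$. Finally, $k\geq\min\{\sqrt{P}/2,\kappa/4\}$.
\end{proof}

\begin{proof}[Proof of part (d)]
Let $\mathcal{L}$ consist of the $j$-subsets of $[j+M_2]$, for all $1\leq j\leq t-1$. Then
\[
|\mathcal{L}|=\sum_{j=1}^{t-1}\binom{j+M_2}{M_2}=N-1.
\]
Let $\nu_i$ be the number of members of $\mathcal{L}$ with largest element $i$.

Start from $F_0=[K]$. For $i=1,\dots,U-1$, choose $x_i\in F_{i-1}$. Classify the elements $y\in F_{i-1}\setminus\{x_i\}$ by the truth values of the $\nu_i$ statements
\[
y\perp\{x_a:a\in\Lambda\},\qquad\Lambda\in\mathcal{L},\ \max\Lambda=i,
\]
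and let $F_i$ be a largest class. Since $K\geq U2^N$, induction gives
\[
|F_i|\geq(U-i)\,2^{\nu_{i+1}+\dots+\nu_{U-1}}.
\]
So all these choices can be made, and there is some $w\in F_{U-1}$.

By admissibility, $w\perp\{x_{i_1},\dots,x_{i_t}\}$ for some $i_1<\dots<i_t\leq U-1$. Let $1\leq j<t$. Then $i_j\leq j+M_2$, so $\{i_1,\dots,i_j\}\in\mathcal{L}$. Both $w$ and $x_{i_{j+1}}$ lie in $F_{i_j}$, and $w\perp\{x_{i_1},\dots,x_{i_j}\}$. Hence $x_{i_{j+1}}\perp\{x_{i_1},\dots,x_{i_j}\}$. Also $x_{i_1}\perp\emptyset$. All $P$ increments of $g$ along $x_{i_1},\dots,x_{i_t},w$ therefore equal $1$, and $D\geq P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}
We first show that admissibility is also sufficient. The proof adapts the random permutation used in~\cite{KHSK} to turn locally recoverable codes into PIR schemes.

\begin{lemma}\label{lem:suff}
An admissible function with values in $\F_q^m$ yields a protocol of download cost at most $m/n$. If the function is linear or scalar-linear, then so is the protocol.
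\end{lemma}

\begin{proof}
For each $w$ and each $M_1$-set $R'\not\ni w$, fix an $M_2$-set $s(w,R')$, disjoint from $R'\cup\{w\}$, such that $X_w$ is determined by the value of $f$ and the messages in $R'\cup s(w,R')$.

The user draws $(w,R')$ uniformly, and then draws a uniform permutation $\pi$ of $[K]$ subject to
\[
\pi(w)=W,\qquad\pi(R')=R,\qquad\pi(s(w,R'))=S.
\]
The query is $\pi$, and the answer is $f(X_{\pi(1)},\dots,X_{\pi(K)})$. Recoverability holds by the choice of $s(w,R')$.

For privacy, condition on $(\mathbf{W},\mathbf{R})=(W,R)$. A given $\pi$ is sent exactly when the user draws $(w,R')=(\pi^{-1}(W),\pi^{-1}(R))$, the set $\mathbf{S}$ equals $\pi(s(w,R'))$, and the final draw yields $\pi$. Each of these specifies one outcome of a uniform choice from a set whose size depends only on $K,M_1,M_2$. So the query is uniform for every $(W,R)$.
\end{proof}

Below, $\F$ is a sufficiently large finite extension of $\F_q$. An $\F$-linear function of messages in $\F^{\ell}$ is also $\F_q$-linear, with the same ratio of answer length to message length.

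\subsection{The Tensor Product scheme}
The scheme has an algebraic ingredient and a combinatorial one. Let $d=d(P)$.

\begin{lemma}\label{lem:tensor}
Let $\Gamma$ be a graph on $[K]$, and let $\ell=d^{\binom{K+1}{2}-1}$. There are $d\ell\times\ell$ matrices $G_1,\dots,G_K$ over $\F$ with the following property. For the function $\sum_kG_kX_k$, we have $w\perp E$ whenever $E$ is an independent $t$-set of $\Gamma$ and $w$ is adjacent to every element of $E$.
\end{lemma}

\begin{proof}
Call each subset of $[K]$ of size $1$ or $2$ a \emph{site}. Let $\mathcal{V}$ be the tensor product of one copy of $\F^d$ for each site, so that $\dim\mathcal{V}=d\ell$. Let $I_k$ consist of the site $\{k\}$ and the edges of $\Gamma$ at $k$.

Let $L_k$ be a $d^{|I_k|}\times d^{|I_k|-1}$ matrix, viewed as a map into the tensor product of the factors in $I_k$. Define
\[
G_k=L_k\otimes\mathrm{Id},
\]
where the identity acts on the factors outside $I_k$. This maps $\F^{\ell}$ into $\mathcal{V}$. Denote its image by $V_k$.

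Fix a pair $(w,E)$ as in the statement, and let $V_E=\sum_{x\in E}V_x$. Since $E$ is independent, the sets $I_x$, $x\in E$, are pairwise disjoint. Hence $\mathcal{V}/V_E$ is the tensor product of the cokernels of the maps $L_x$, $x\in E$, and the remaining factors. The cokernel of $L_x$ has dimension at least $(1-1/d)d^{|I_x|}$. So, for every choice of the matrices,
\begin{equation}\label{eq:rank}
\dim V_E\leq r:=d\ell\,\big(1-(1-1/d)^t\big),
\end{equation}
with equality when all $L_x$, $x\in E$, are injective. By~\eqref{eq:lin} and~\eqref{eq:rank}, we have $w\perp E$ as soon as the block matrix $[\,G_w\ (G_x)_{x\in E}\,]$ has rank at least $r+\ell$.

We exhibit one choice with this rank. The standard basis of the product over $I_k$ is indexed by the maps $z:I_k\to[d]$. For $x\in E$, the site $\{w,x\}$ lies in both $I_x$ and $I_w$.
\begin{itemize}
\item For $x\in E$, let the columns of $L_x$ be the $d^{|I_x|-1}$ basis vectors with $z(\{w,x\})=1$.
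\item Let the columns of $L_w$ be $d^{|I_w|-1}$ distinct basis vectors with $z(\{w,x\})\neq1$ for all $x\in E$. There are $d^{|I_w|}(1-1/d)^t$ such vectors, which is enough by~\eqref{eq:d}.
\end{itemize}
Then $V_w$ and $V_E$ are spanned by disjoint sets of standard basis vectors of $\mathcal{V}$, of sizes $\ell$ and $r$. So the rank is $r+\ell$.

It follows that some minor of order $r+\ell$ of the block matrix is a nonzero polynomial in the entries of $L_1,\dots,L_K$. The product of these polynomials over all pairs $(w,E)$ is nonzero. Over a large enough field it has a nonzero value, and this gives one choice of matrices that serves all pairs.
\end{proof}

\begin{lemma}\label{lem:color}
Suppose that $\ln K\leq2^{-P^2}M_2$, and let $m=\lceil(U-1)/2\rceil$. The pairs in $[K]$ can be colored red and blue so that every $m$-set contains a red $t$-clique and a blue $t$-clique.
\end{lemma}

\begin{proof}
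We use the standard random coloring. Let $b=\binom{t}{2}$, and note that the hypothesis forces $m\geq t$. Inside an $m$-set, each $t$-set shares a pair with at most $b\binom{m-2}{t-2}$ $t$-sets, counting itself. A greedy choice thus gives at least $\binom{m}{2}/b^2$ $t$-sets of which no two share a pair.

Color the pairs independently and uniformly. The probability that the conclusion fails is at most
\[
2K^m\exp\Big(-\frac{\binom{m}{2}}{2^bb^2}\Big)\leq\exp\Big(2m\Big(\ln K-\frac{M_2}{8b^22^b}\Big)\Big),
\]
where we used $2\leq K^m$ and $m-1\geq M_2/2$. Now $8b^2\leq2t^4\leq2^{1+5t/2}$, so $8b^22^b\leq2^{t^2/2+2t+1}<2^{P^2}$. The failure probability is therefore less than $1$.
\end{proof}

\begin{proof}[Proof of part (a)]
Take the coloring of Lemma~\ref{lem:color}. Apply Lemma~\ref{lem:tensor} to the red graph and to the blue graph, and let
\[
f=\Big(\sum_kG_k^{\mathrm{red}}X_k,\ \sum_kG_k^{\mathrm{blue}}X_k\Big).
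\]
The messages have $\ell$ symbols, and the value of $f$ has $2d\ell$.

Given $w$ and a $(U-1)$-set $T\not\ni w$, at least $m$ elements of $T$ are joined to $w$ in the same color, say red. These elements contain a blue $t$-clique $E$. In the red graph, $E$ is independent and $w$ is adjacent to all of it. So $w\perp E$, using only the red half of $f$. Thus $f$ is admissible, and Lemma~\ref{lem:suff} gives $\Dlin\leq2d$.
\end{proof}

\subsection{The Affine scheme}
This scheme uses a punctured first-order Reed--Muller code. It is needed only for the second statement of Corollary~\ref{cor:main}.

\begin{proof}[Proof of part (b)]
Let $q'$ be the least power of $q$ with $q'\geq\sqrt{U}$. Then
\[
q'\leq q\sqrt{U}\leq U/P\leq(U-1)/t.
\]
Let $r=\lceil2\kappa\rceil$, so that $(q')^r\geq K$. Choose distinct points $a_1,\dots,a_K\in\F_{q'}^r$, and put $v_k=(1,a_k)$. Let $f=\sum_kv_kX_k$, with messages in $\F_{q'}$.

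Given $w$ and $T$, choose a uniformly random linear functional $\phi$ with $\phi(v_w)=1$. For $x\in T$, the vectors $v_x$ and $v_w$ are independent, so $\phi(v_x)=0$ with probability $1/q'$. Some $\phi$ thus vanishes on $v_x$ for at least $(U-1)/q'\geq t$ elements $x\in T$. Any $t$ of these form a set $E$ with $w\perp E$. So $f$ is admissible, and $\Dsc\leq r+1\leq4\kappa$.
\end{proof}

\subsection{The Hypergraph scheme}
We use the Lov\'asz local lemma~\cite{EL} in the following form. Suppose that each of finitely many events has probability at most $p$, and is mutually independent of all but at most $\Delta\geq1$ of the others. If $4p\Delta\leq1$, then with positive probability none of them occurs.

\begin{lemma}\label{lem:hyper}
If $\ln K\leq N/(100M_2P^2)$, then there is a $t$-uniform hypergraph $\mathcal{H}$ on $[K]$ with the following property. For every $w$ and every $(U-1)$-set $T\not\ni w$, some edge $E\subseteq T$ is the only edge contained in $E\cup\{w\}$.
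\end{lemma}

\begin{proof}
Make each $t$-set an edge independently with probability $\theta=1/(4t)$. Fix $(w,T)$, and expose first the $N$ possible edges in $T\cup\{w\}$ that contain $w$. By the Chernoff bound, fewer than $2\theta N$ of them are present, except with probability at most $\exp(-\theta N/3)$.

Each such edge $C$ rules out the $M_2+1$ candidates $E\subseteq T$ that contain $C\setminus\{w\}$. There are $N'=\binom{U-1}{t}=N(M_2+1)/t$ candidates in all. Outside the exceptional event, fewer than $2\theta N(M_2+1)=N'/2$ of them are ruled out. The probability that no remaining candidate is an edge is then at most $\exp(-\theta N'/2)$. Hence the pair $(w,T)$ fails with probability at most
\[
p=2\exp\big(-N/(12t^2)\big).
\]

This event depends only on the $t$-subsets of $T\cup\{w\}$. It is mutually independent of the events for all $(w',T')$ such that $T'\cup\{w'\}$ meets $T\cup\{w\}$ in fewer than $t$ elements. Since $U-t=M_2+1$, the number of other pairs is at most
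\[
\binom{U}{t}K^{M_2+1}\,U\leq K^{2M_2+3}=:\Delta.
\]
By hypothesis, $8\Delta\leq K^{8M_2}\leq\exp(N/(12t^2))$. So $4p\Delta\leq1$, and the local lemma applies.
\end{proof}

\begin{proof}[Proof of part (c)]
Take $\mathcal{H}$ from Lemma~\ref{lem:hyper}, and let $\ell=|\mathcal{H}|$. Each message consists of one symbol of $\F$ for each edge. Let
\[
\mathcal{V}=\bigoplus_{C\in\mathcal{H}}\F^K/\langle1_C\rangle,
\]
where $1_C$ is the indicator vector of $C$. Let $G_k:\F^{\ell}\to\mathcal{V}$ send the basis vector indexed by $C$ to the class of the $k$th unit vector in the summand indexed by $C$.

For $J\subseteq[K]$, let $V_J$ be the sum of the images of $G_k$, $k\in J$. In the summand $C$, the unit vectors indexed by $J$ span a space of dimension $|J|-1$ if $C\subseteq J$, and $|J|$ otherwise. Hence
\[
\dim V_J=|J|\ell-|\{C\in\mathcal{H}:C\subseteq J\}|.
\]
For each pair $(w,E)$ supplied by Lemma~\ref{lem:hyper}, this gives
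\[
\dim V_E=t\ell-1,\qquad\dim V_{E\cup\{w\}}=P\ell-1.
\]

Since $\F$ is large, there is a linear map $\Phi:\mathcal{V}\to\F^{P\ell-1}$ that is injective on all these spaces $V_{E\cup\{w\}}$. Indeed, each condition asks that one nonzero polynomial in the entries of $\Phi$ should not vanish. The map $\Phi$ preserves both dimensions above, and they differ by $\ell$. By~\eqref{eq:lin}, the function $f=\sum_k\Phi G_kX_k$ has $w\perp E$ for every such pair. So $f$ is admissible, and Lemma~\ref{lem:suff} gives $\Dlin\leq P-1/\ell<P$.
\end{proof}

\end{document}
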